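\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Inference from the Size of a Percolation Cluster:\\
A Short Proof of Convergence to the Critical Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider maximum likelihood estimation for bond percolation on
$\mathbb{Z}^d$ when the only observation is the number $n$ of sites
in the cluster of the origin. Bejan, Gibson and Zachary showed, under
an unproved regularity condition, that the estimate tends to the
critical probability as $n$ grows. We give a short proof for every
$d\geq2$ which needs no such condition and uses no property of the
critical process. An elementary lower bound on the maximum of the
likelihood is compared with the classical decay bounds away from
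criticality.
\end{abstract}

\maketitle

\section{Introduction}

The final state of an epidemic which spreads between neighbouring
hosts on a lattice, with constant infectious periods, can be
described by a bond percolation cluster. Often the only record of an
outbreak is the number $n$ of hosts affected, and the transmission
probability $p$ has to be estimated from this number alone.

Bejan, Gibson and Zachary~\cite{BGZ} studied this problem. Their
Theorem~III.1 states that the maximum likelihood estimate of $p$
tends to the critical probability $p_c$ as $n\to\infty$. Their
argument compares the likelihood at $p$ with that at $p_c$. Besides
the classical decay bounds for $p\neq p_c$, it uses the fact that the
critical cluster is almost surely finite and has infinite mean.
Proofs of finiteness in all dimensions appeared only in 2026
(see~\cite{WuYang} and the references there). Even so, an infinite
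mean controls the likelihood only along a subsequence of sizes, and
in \cite{BGZ} the passage to all sizes is made by assuming that the
likelihood ratio has a limit. We know of no earlier proof without
this assumption.

The purpose of this paper is to show that the critical process can be
left out of the argument. The maximum of the likelihood is at least
its value at \emph{any} parameter, and we need not know where that
parameter lies. The pigeonhole principle supplies a parameter at
which clusters of some moderate size are fairly likely. A cluster of
exactly $n$ sites is then made by joining several of these, one of
them cut down to fit.

The closest earlier method is that of Cerf and Forien~\cite{CF}, who
proved that certain self-tuning percolation models concentrate at
$p_c$. They too set decay bounds against a lower bound, which they
obtain by a monotone coupling and by cutting a cluster to a
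prescribed size. Our cutting step is a cruder version of their
Lemma~1, proved by the shifted-grid device of Hochbaum and
Maass~\cite{HM}. The crude version suffices because we cut only a
cluster much smaller than $n$. The joining step is the
supermultiplicativity argument of Kunz and Souillard~\cite{KS}. The
observation that a size which at most doubles cannot skip a scale is
familiar from the work of Aizenman and Lebowitz~\cite{AL}. All three
steps are proved in full below.

Section~\ref{sec:model} describes the model and recalls the decay
bounds. Section~\ref{sec:estimation} states the theorem and the one
lemma on which it rests. Both are proved in
Appendix~\ref{app:proofs}.

\section{Percolation model and cluster-size likelihood}
\label{sec:model}

\subsection{Model and observations}

Let $d\geq2$. Under $\mathbb{P}_p$ the edges of the cubic lattice
$\mathbb{L}^d$ are independently open with probability $p$ and closed
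otherwise. We write $\mathcal{C}$ for the vertex set of the open
cluster of the origin, and $p_c\in(0,1)$ for the critical
probability.

For a finite connected subgraph $G$ of $\mathbb{L}^d$, let $e(G)$ be
its number of edges, and let $b(G)$ be the number of other lattice
edges with an endpoint in $G$. The \emph{weight} of $G$ is
$p^{e(G)}(1-p)^{b(G)}$. The likelihood of an outbreak of size $n$,
$$
\mathcal{L}_n(p):=\mathbb{P}_p(|\mathcal{C}|=n),
$$
is the total weight of the connected subgraphs which have $n$
vertices and contain the origin. It is a polynomial in $p$, and
$\hat p_n$ denotes any of its maximisers in $[0,1]$.

\subsection{Decay away from the critical probability}

We use the same two classical bounds as \cite{BGZ}. For each small
$\varepsilon>0$ there is $c>0$ such that, for all large $n$,
\begin{align}
\sup_{p\leq p_c-\varepsilon}\mathcal{L}_n(p)&\leq \exp(-cn),
\label{eq:sub}\\
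\sup_{p\geq p_c+\varepsilon}\mathcal{L}_n(p)&\leq
\exp(-cn^{(d-1)/d}).
\label{eq:super}
\end{align}
The first is the exponential decay of the subcritical cluster size
(Section~6.3 of \cite{Grimmett}), since its left side is at most
$\mathbb{P}_{p_c-\varepsilon}(|\mathcal{C}|\geq n)$. The second is
the Kesten--Zhang bound \cite{KZ,GM,Grimmett}; see \cite{MP} for
uniform versions. As it is usually stated for one $p$ at a time, we
recall in Appendix~\ref{app:uniform} why a single constant serves.

\section{Limit of the maximum likelihood estimates}
\label{sec:estimation}

\begin{theorem}
For every $d\geq2$ and every choice of the maximisers,
$\hat p_n\to p_c$ as $n\to\infty$.
\label{thm:mle}
\end{theorem}

Away from $p_c$ the likelihood is at most $\exp(-c\sqrt n)$, by
(\ref{eq:sub}) and (\ref{eq:super}). It is therefore enough to find,
for each $n$, one parameter which does better.

\begin{lemma}
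There is a constant $A=A(d)$ such that, for every $n\geq2$,
$$
\max_{p\in[0,1]}\mathcal{L}_n(p)\geq
\exp\bigl(-A\,n^{d/(2d+1)}\log n\bigr).
$$
\label{lem:lower}
\end{lemma}

The proof of the lemma uses no result from percolation theory.

\section{Concluding remarks}

The argument takes from percolation theory only the bounds
(\ref{eq:sub}) and (\ref{eq:super}). The finiteness of the critical
cluster, the divergence of its mean and the regularity condition of
\cite{BGZ} are all replaced by Lemma~\ref{lem:lower}. We do not
address the further conjecture of \cite{BGZ} that the estimates
increase with $n$.

\appendix

\section{Proofs of the lemma and the theorem}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put
$$
\ell=\lceil n^{1/(2d+1)}\rceil\geq2,\qquad m=\ell^{d+1}.
$$
It suffices to find $q$ with $\mathcal{L}_n(q)\geq\ell^{-O(\ell^d)}$.
Here and below, implied constants depend only on $d$.

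\smallskip
(i) \emph{Finding a likely size.} The torus
$(\mathbb{Z}/4m\mathbb{Z})^d$ has $V=(4m)^d$ vertices and $dV$ edges.
Open its edges one at a time in uniformly random order. The size of
the largest cluster rises from $1$ to $V$ and at most doubles at each
step. So at least one of the $dV+1$ configurations encountered has a
cluster with size in $[m,2m)$.

A uniformly chosen one of these configurations has the law of
percolation with $p$ uniform on $[0,1]$. Indeed, in both cases the
number of open edges is uniform on $\{0,\dots,dV\}$ (for percolation,
by the beta integral), and edge sets of equal size are equally
likely. For $k<2m$ the event $\{|\mathcal{C}|=k\}$ is decided within
the box $[-k,k]^d$, which fits in the torus, so it has probability
$\mathcal{L}_k(p)$ there too. A union bound over the vertices gives
$$
\frac{1}{dV+1}\leq
V\sum_{k=m}^{2m-1}\int_0^1\mathcal{L}_k(p)\,\text{d}p .
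$$
Hence we may fix $k\in[m,2m)$ and $q$ such that
\begin{equation}
\mathcal{L}_k(q)\geq\ell^{-O(1)}.
\label{eq:good}
\end{equation}
If $|\mathcal{C}|=k$, then some edge at the origin is open and one of
the first $k$ edges along a coordinate axis is closed. Thus
$\mathcal{L}_k(q)\leq\min\{2dq,\,k(1-q)\}$, and so $q$ and $1-q$ are
also at least $\ell^{-O(1)}$.

\smallskip
(ii) \emph{Cutting.} We show that
\begin{equation}
\mathcal{L}_r(q)\geq\ell^{-O(\ell^d)}\qquad\text{for }1\leq r\leq k.
\label{eq:cut}
\end{equation}
Suppose that the open cluster $G$ of the origin has $k$ vertices, and
hence at most $dk$ edges. Label the edge from $x$ in the $i$th
positive direction by $x_i \bmod \ell$. Some label occurs on at most
$dk/\ell\leq2d\ell^d$ edges of $G$. Removing these edges splits $G$
into connected \emph{pieces}, each lying in a cube of $\ell^d$ sites.

List the vertices of $G$, starting at the origin, so that each later
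vertex is adjacent in $G$ to an earlier one and each piece is
finished before another is begun. This is possible because $G$ and
the pieces are connected. An edge of $G$ from the first $r$ vertices
to the rest either has the chosen label or lies in the single
unfinished piece. There are thus at most $3d\ell^d$ such edges, and
closing them leaves $|\mathcal{C}|=r$.

For each set $D$ of at most $3d\ell^d$ edges in $[-k,k]^d$, let $E_D$
be the event that $|\mathcal{C}|=r$ once the edges of $D$ are closed.
We have shown that these $\ell^{O(\ell^d)}$ events cover
$\{|\mathcal{C}|=k\}$. By (\ref{eq:good}), one of them has
probability at least $\ell^{-O(\ell^d)}$. Since $E_D$ is independent
of the states of the edges in $D$,
$$
\mathcal{L}_r(q)\geq(1-q)^{|D|}\,\mathbb{P}_q(E_D),
$$
and (\ref{eq:cut}) follows.

\smallskip
(iii) \emph{Joining.} The number $\lambda_s=\mathcal{L}_s(q)/s$ is
the total weight, at $q$, of the connected subgraphs with $s$
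vertices, counted up to translation. Take two such graphs $G$ and
$H$, with $s$ and $t$ vertices, and order $\mathbb{Z}^d$
lexicographically. Translate $H$ so that its first vertex is the last
vertex of $G$ plus $(1,0,\dots,0)$, and join these two vertices by an
edge.

The resulting graph $J$ has $s+t$ vertices, with $e(J)=e(G)+e(H)+1$
and $b(J)\leq b(G)+b(H)$. Its first $s$ vertices recover $G$ and the
others recover $H$. Therefore
$$
\lambda_{s+t}\geq q\,\lambda_s\lambda_t .
$$
Write $n=jk+r$ with $1\leq r\leq k$, so that
$0\leq j\leq n/m\leq\ell^d$. By (\ref{eq:good}) and (\ref{eq:cut}),
$$
\mathcal{L}_n(q)\geq\lambda_n\geq(q\lambda_k)^j\lambda_r
\geq\ell^{-O(\ell^d)},
$$
as required.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Fix a small $\varepsilon>0$. Since
$$
\frac{d}{2d+1}<\frac12\leq\frac{d-1}{d},
$$
Lemma~\ref{lem:lower} shows that, for all large $n$, the maximum of
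$\mathcal{L}_n$ exceeds both suprema in (\ref{eq:sub}) and
(\ref{eq:super}). Hence $|\hat p_n-p_c|<\varepsilon$.
\end{proof}

\section{Uniformity in the supercritical bound}
\label{app:uniform}

Nothing here is new. For the reader's convenience we obtain
(\ref{eq:super}) from a statement at a single parameter, by the
sprinkling argument of \cite{Pete,Hutchcroft} and Section~2 of
\cite{DERST}.

Let $p_0=p_c+\varepsilon/2$ and $z=1-p_0$. There is $c_0>0$ such
that, for every finite $S\subset\mathbb{Z}^d$,
\begin{equation}
\mathbb{P}_{p_0}(S\nleftrightarrow\infty)\leq
\exp(-c_0|S|^{(d-1)/d}),
\label{eq:set}
\end{equation}
where $S\nleftrightarrow\infty$ means that $S$ meets no infinite
cluster. This is Theorem~2 of \cite{DERST}, combined with the
isoperimetric inequality for $\mathbb{L}^d$.

For $p\in[p_c+\varepsilon,1)$ write $1-p=z^{1+\alpha}$. Obtain a
$p$-configuration from a $p_0$-configuration by opening
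(``sprinkling'') each edge independently with probability
$1-z^\alpha$. Let $K$ be the union of the infinite $p_0$-clusters.
Let $M$ be the $p$-cluster of the origin in the complement of $K$
(empty if $0\in K$), and let $T$ be the number of edges between $M$
and $K$. Then $|\mathcal{C}|=n$ exactly when $|M|=n$ and none of
these $T$ edges is sprinkled. Conditioning on $K$ and $M$ gives
$$
\mathbb{E}\bigl[z^{-\alpha T};\,|\mathcal{C}|=n\bigr]
=\mathbb{P}(|M|=n)\leq1 .
$$

On $\{\mathcal{C}=S\}$ we have $T=T_S$, the number of boundary edges
of $S$ whose outer endpoint is $p_0$-connected to infinity outside
$S$. The variable $T_S$ is independent of $\{\mathcal{C}=S\}$, and
$\mathbb{E}z^{T_S}=\mathbb{P}_{p_0}(S\nleftrightarrow\infty)$. For
$|S|=n$, Jensen's inequality and (\ref{eq:set}) give
$\mathbb{E}z^{-\alpha T_S}\geq\exp(\alpha c_0n^{(d-1)/d})$. Summing
over $S$, we obtain
$$
\mathcal{L}_n(p)\leq\exp(-\alpha c_0n^{(d-1)/d}).
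$$
Since $\alpha$ is positive and increases with $p$, and
$\mathcal{L}_n(1)=0$, this gives (\ref{eq:super}).

\end{document}
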